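# The Deflated Conjugate Subgradient Algorithm: Conjugate Gradient Bounds for Kernel Support Vector Machines and General Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a quadratic function, the conjugate gradient method removes the effect of the $k$ largest eigenvalues with $k$ extra iterations, without knowing the eigenvectors. We prove that, up to logarithmic factors, this property requires neither a quadratic objective nor differentiability. Let a $\lambda$-strongly convex function have its curvature bounded by an unknown matrix with eigenvalues $\eta_i$, and its non-smoothness bounded by an unknown matrix with eigenvalues $\sigma_i$. We give a deterministic algorithm which uses only values and subgradients, and which stops with a certified $\varepsilon$-optimal solution after

$$\tilde O\Big(1+\min_{k\ge0}\Big\{k+\sqrt{\eta_{k+1}/\lambda}+\sigma_{k+1}/(\lambda\varepsilon)\Big\}\Big)$$

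evaluations. For every pair of spectra, no deterministic method does better by more than logarithmic factors. For a support vector machine (SVM) with any bounded kernel and any data set, the number of subgradients falls from $O(1/(\lambda\varepsilon))$ to $O(1/\sqrt{\lambda\varepsilon})$. For the squared hinge loss, the accelerated rate $\lambda^{-1/2}$ improves to the optimal $\lambda^{-1/3}$.

## 1. Introduction

Let $\{(z_i,w_i)\}_{i=1}^m$ be a data set with labels $w_i=\pm1$, and let $\phi$ be a kernel mapping with $\|\phi(z)\|\le1$. Write $\xi_i=w_i\phi(z_i)$, and let $Q$ be the kernel matrix. The kernel SVM problem is

$$\min_\beta\ F(\beta):=\frac\lambda2\|\beta\|^2+\frac1m\sum_{i=1}^m\psi(\langle\beta,\xi_i\rangle),\qquad \psi(t)=\max\{0,1-t\}.\tag{1.1}$$

If $\psi$ were quadratic, the conjugate gradient (CG) method would solve (1.1) at a speed governed by the decay of the eigenvalues of $Q$. Wolfe [23] introduced conjugate subgradients to carry CG over to non-differentiable functions. Zhang and Sen [24] built their stochastic conjugate subgradient algorithm on his method, with the aim of exploiting $Q$ and outperforming first-order methods on (1.1). Their bound is $O(1/\varepsilon^2)$ iterations to obtain a search direction shorter than $\varepsilon$, and it shows no gain from the decay of the eigenvalues.

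This paper answers the question behind both works: *can a method that sees only values and subgradients retain the spectral advantage of CG?*

### 1.1. First-order and cutting-plane methods for SVM

Pegasos [18] and bundle methods [22] reach accuracy $\varepsilon$ on (1.1) in about $1/(\lambda\varepsilon)$ iterations. This rate is optimal for general Lipschitz losses in high dimension [15]. Saha, Zhang and Vishwanathan [17] proved an $\Omega(1/\varepsilon)$ bound for bundle methods on a regularized risk, and expected it to extend to all primal subgradient-based solvers.

The rate $1/\sqrt{\lambda\varepsilon}$ is available by smoothing the loss [16], which requires a stronger oracle. Products with the data matrix and its transpose allow further improvements for classification (see [8] and its references), but such methods do not apply to a black-box function.

### 1.2. Methods for general convex optimization

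Level methods [12] and their accelerated versions [11] attain the optimal dimension-free rates for smooth and non-smooth problems. These rates depend on the worst direction. Cutting-plane methods, such as the method of inscribed ellipsoids [21], are insensitive to conditioning but need $\tilde O(d)$ iterations in dimension $d$. Bubeck and Lee [3] combined the two families.

Running both kinds of method gives the smaller of the two bounds. This does not help when $d$ is large and a few directions are very badly conditioned. Even if those directions are known, nesting one method inside the other multiplies the two costs.

### 1.3. The conjugate gradient method and its extensions

Consider a quadratic with Hessian $\lambda I+H$, where $H\succeq0$ has eigenvalues $\eta_1\ge\eta_2\ge\cdots$. For every $k$, CG reduces an initial gap $\Delta_0$ to $\varepsilon$ within

$$k+O\big(\sqrt{1+\eta_{k+1}/\lambda}\,\log(2\Delta_0/\varepsilon)\big)\tag{1.2}$$

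iterations [2]. The extensions to non-quadratic functions that we know of need additional structure. Liu et al. [13] obtain sharp spectral bounds for quadratics, and weaker ones for functions with a Lipschitz Hessian. The accelerated quasi-Newton method of [7] also needs a Lipschitz Hessian to improve on the accelerated rate. The multiscale method of [9] needs smooth components acting on orthogonal subspaces. None of these results covers (1.1).

We make the following assumptions.

- The function $F:\mathbb R^d\to\mathbb R$ is accessed through an oracle which, given $x$, returns $F(x)$ and an arbitrary $g\in\partial F(x)$. No bound will depend on $d$. In (1.1), the space is the span of the $\xi_i$.

- There are $\lambda>0$ and positive semidefinite matrices $H,S$ such that, for all $x,h$ and all $g\in\partial F(x)$,

$$\frac\lambda2\|h\|^2\le F(x+h)-F(x)-\langle g,h\rangle\le\frac\lambda2\|h\|^2+\frac12\|h\|_H^2+\|h\|_S,\tag{1.3}$$

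 where $\|h\|_A=\langle h,Ah\rangle^{1/2}$. We denote this class by $\mathcal F(\lambda,H,S)$. The algorithm knows $\lambda$, but it knows nothing about $H$ or $S$.

Taking $H$ and $S$ to be multiples of the identity recovers the usual smooth and non-smooth classes. Let $\eta_i$ and $\sigma_i$ be the eigenvalues of $H$ and $S$ in decreasing order, extended by zeros, and define

$$N(\varepsilon)=\min_{k\ge0}\Big\{k+\sqrt{\frac{\eta_{k+1}}\lambda}+\frac{\sigma_{k+1}}{\lambda\varepsilon}\Big\}.\tag{1.4}$$

### 1.4. Contributions

(1) We give the deflated conjugate subgradient (DCS) algorithm, which needs $\tilde O(1+N(\varepsilon))$ oracle calls on every function in $\mathcal F(\lambda,H,S)$ (Theorem 3.6). This extends (1.2) beyond quadratics. Ill-conditioning or non-smoothness confined to $k$ unknown directions has an *additive* cost of $\tilde O(k)$.

(2) For every $H$ and $S$, every deterministic method needs at least $N(\varepsilon)/23-1$ calls (Theorem 3.7). A single algorithm is therefore optimal, up to logarithms, for all spectra at once.

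(3) DCS solves (1.1) with $O(1/\sqrt{\lambda\varepsilon})$ subgradients, for every kernel and data set (Corollary 4.1). Hence the lower bound anticipated in [17] does not hold for the binary SVM with a bounded kernel. With smoothed gradients, the count falls to the optimal $O((\lambda\varepsilon)^{-1/3})$.

(4) The stopping rule is valid for every $\lambda$-strongly convex function. The upper inequality in (1.3) affects only the number of iterations.

The algorithm is stated in §2 and analyzed in §3. Its consequences for kernel SVM are given in §4, and §5 concludes. The lower bounds are proved in Appendix A.

## 2. Deflated Conjugate Subgradient (DCS) Algorithm

Let $\beta^*$ be the minimizer and $F^*$ the optimal value. The algorithm works in phases. A phase starts from an incumbent $\hat\beta$ and a bound $\Delta\ge F(\hat\beta)-F^*$, and it reduces this bound to $3\Delta/4$. Given a trial budget $T\ge16$, put

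$$R=\sqrt{2\Delta/\lambda},\qquad s=R/\sqrt T,\qquad r=2s/T,\qquad \ell=F(\hat\beta)-3\Delta/4.\tag{2.1}$$

Strong convexity gives $\|\beta^*-\hat\beta\|\le R$. A phase has four components.

- **Sequential function approximation.** We keep a bundle of affine minorants $L_i\le F$. Each has a slope $g_i$ and is stored with the center $c_i$ that was current when it was generated. The next center is the $c$-part of a solution of

$$\begin{aligned}\min_{c,\ P\succ0}\quad&\Phi(c,P):=\frac{\|c-\hat\beta\|^2}{s^2}+\operatorname{tr}(P-I)-\log\det P\\ \text{s.t.}\quad&\langle g_i,c-c_i\rangle+s\|g_i\|_P\le0\quad\text{for all }i.\end{aligned}\tag{2.2}$$

 Any feasible pair within $1/30$ of the optimal value suffices. Problem (2.2) is a regularized form of the inscribed ellipsoid problem [21]. Its objective is twice a relative entropy between Gaussians, as in Gaussian margin machines [5].

- **Direction finding.** The search direction is $-M^{-1}g$, where initially $M=I$. When a trial step fails, we dilate the metric $M$ along the difference of the two subgradients, as in Shor's $r$-algorithm [19]. This pushes later directions toward orthogonality with that difference, which for a quadratic is the conjugacy condition.

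- **Choice of step size.** Subgradients are taken a fraction $1/T$ of the way from the best accepted point to the center, and trial steps have length $r$ in the metric $M$. This follows the coupling used in accelerated methods [1, 11].

- **Termination criterion.** A phase ends when the objective has fallen by $\Delta/4$, or when there are convex weights $p_i$ with

$$\sum_ip_iL_i(\hat\beta)-R\,\Big\|\sum_ip_ig_i\Big\|>\ell.\tag{2.3}$$

 This is Wolfe's test for a short aggregate subgradient, with the linearization errors included.

**Algorithm 1 (DCS).** The input is $\lambda$, $\varepsilon$, a point $\hat\beta$, and $\Delta_0\ge F(\hat\beta)-F^*$. Set $\Delta=\Delta_0$.

1. If $\Delta\le\varepsilon$, return $\hat\beta$.
2. Run Algorithm 2 with $T=16,32,64,\dots$ until it returns a point $x$.
3. Set $\hat\beta\leftarrow x$ and $\Delta\leftarrow3\Delta/4$, and go to step 1.

**Algorithm 2 (Gap reduction).** The input is $\hat\beta$, $\Delta$ and $T$.

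1. Define $R,s,r,\ell$ by (2.1). Set $x=c=\hat\beta$ and $M=I$, and start with an empty bundle.
2. Call the oracle at $y=x+(c-x)/T$ to obtain $F(y)$ and $g$. Put
$$L(\beta)=F(y)+\langle g,\beta-y\rangle,\qquad D=L(c)-\ell,\qquad\gamma=\|g\|_{M^{-1}}.$$
3. Perform the first of the following that applies.
   - (a) If $D\le\Delta/4$, set $x\leftarrow y$ (*descent step*).
   - (b) If $s\gamma\le D$, add $(L,g,c)$ to the bundle (*cutting step*). Return $x$ if (2.3) can be satisfied. Otherwise update $c$ by (2.2).
   - (c) Otherwise put $u=-M^{-1}g/\gamma$, and call the oracle at $y'=y+ru$ to obtain $F(y')$ and $g'$. If $F(y')\le F(y)-r\gamma/2$, set $x\leftarrow y'$ (*descent step*). If not, make a *conjugation step*:
$$v=\frac{g'-g}{\|g'-g\|_{M^{-1}}},\qquad M\leftarrow M+vv^\top.$$
4. If $F(x)\le F(\hat\beta)-\Delta/4$, return $x$. If $T$ conjugation steps have been made, report failure. Otherwise go to step 2.

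**Remark 1.** (i) One may take $\Delta_0=\|g\|^2/(2\lambda)$ for any $g\in\partial F(\hat\beta)$. In (1.1), one may take $\hat\beta=0$ and $\Delta_0=1$.

(ii) Let $V$ be the span of the $g_i$. In (2.2), project $c-\hat\beta$ onto $V$, and replace $P$ by its compression to $V$ together with the identity on $V^\perp$. This preserves feasibility and, by Fischer's determinant inequality, does not increase $\Phi$. In the variables $(c,P^{1/2})$ the problem is convex. By Theorem 3.3 it has $O(T^2)$ variables, whatever $d$ and $m$ are.

(iii) The algorithm thus needs only linear combinations and inner products of subgradients. For (1.1), each oracle call requires at most two products with $Q$.

## 3. Convergence Properties

We count the three kinds of step separately. Lemma 3.1 bounds the descent steps. Lemma 3.2 and Theorem 3.3 charge the cutting steps to the budget and the conjugation steps. The spectrum enters only in Lemma 3.4 and Theorem 3.5, which bound the conjugation steps.

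*Notational guide.* Logarithms are natural, and $C$ denotes an absolute constant. For a positive semidefinite matrix $A$ with eigenvalues $a_i$, we write

$$\Psi(A)=\sum_i\log\max\{1,a_i\}.$$

### 3.1. Sufficient Decrease

**Lemma 3.1.** *Every descent step lowers $F(x)$ by at least $\Delta/(4T)$. In every conjugation step,*

$$\|g'-g\|_{M^{-1}}\ge\langle g'-g,u\rangle>\Delta/(8s),\tag{3.1}$$

*and the update doubles $\det M$.*

*Proof.* At the start of an iteration, $F(x)>F(\hat\beta)-\Delta/4=\ell+\Delta/2$. Since $L$ is affine and $L\le F$,

$$F(y)=L(y)\le\Big(1-\frac1T\Big)F(x)+\frac{\ell+D}T\le F(x)+\frac{D-\Delta/2}T.\tag{3.2}$$

This proves the decrease in case (a). In case (c) we have $r\gamma/2=s\gamma/T>D/T$. By (3.2), an accepted trial point satisfies $F(y')\le F(x)-\Delta/(2T)$.

If the trial point is rejected, convexity gives $r\langle g',u\rangle\ge F(y')-F(y)>-r\gamma/2$. Since $\langle g,u\rangle=-\gamma$,

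$$\langle g'-g,u\rangle>\gamma/2>D/(2s)>\Delta/(8s).$$

The first inequality in (3.1) holds because $\|u\|_M=1$. Finally, $\det(M+vv^\top)=(1+\|v\|_{M^{-1}}^2)\det M=2\det M$. ∎

### 3.2. Progress of the Cutting Steps

The next lemma adapts the volume inequality for inscribed ellipsoids [10, 21] to the objective $\Phi$.

**Lemma 3.2.** *Let $\Phi^*$ be the optimal value of (2.2), and let $(c,P)$ be feasible with $\Phi(c,P)\le\Phi^*+1/30$. Let $g\ne0$. Every feasible pair $(c',P')$ with $\langle g,c'-c\rangle+s\|g\|_{P'}\le0$ satisfies*

$$\Phi(c',P')\ge\Phi^*+1/5.$$

*Proof.* After a translation and scaling, we may assume $\hat\beta=0$ and $s=1$. By simultaneous diagonalization, write $P=WW^\top$ and $P'=W\Theta^2W^\top$, where $\Theta$ is diagonal with entries $\theta_j>0$. Put $\bar c=(c+c')/2$, $e=(c'-c)/2$, and

$$P_0=W\Theta W^\top,\qquad P_1=P_0+ee^\top,\qquad P_2=W\Big(\frac{I+\Theta}2\Big)^2W^\top.$$

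We first show that $(\bar c,P_1)$ and $(\bar c,P_2)$ are feasible. Fix a constraint $i$, and let

$$t=\langle g_i,c_i-c\rangle\ge\|W^\top g_i\|,\qquad t'=\langle g_i,c_i-c'\rangle\ge\|\Theta W^\top g_i\|.$$

Then $\langle g_i,c_i-\bar c\rangle=(t+t')/2$ and $\langle g_i,e\rangle=(t-t')/2$. The Cauchy–Schwarz and triangle inequalities give

$$\|g_i\|_{P_1}^2\le tt'+\frac{(t-t')^2}4=\frac{(t+t')^2}4,\qquad\|g_i\|_{P_2}\le\frac{t+t'}2.$$

Both pairs are therefore feasible.

Next, we have

- $\Theta\preceq\frac14(I+\Theta)^2\preceq\frac12(I+\Theta^2)$,
- $\|\bar c\|^2+\|e\|^2=\frac12(\|c\|^2+\|c'\|^2)$,
- $(\det P_0)^2=\det P\,\det P'$.

Hence, for $j=1,2$,

$$\Phi^*\le\Phi(\bar c,P_j)\le\frac{\Phi(c,P)+\Phi(c',P')}2-\log\frac{\det P_j}{\det P_0}.\tag{3.3}$$

Let $\rho=\|g\|_{P'}/\|g\|_P$. There are two cases.

(a) Suppose $\rho\ge1/2$. By hypothesis $|\langle g,e\rangle|\ge\|g\|_{P'}/2$, and by Cauchy–Schwarz $\|g\|_{P_0}^2\le\|g\|_P\|g\|_{P'}$. Therefore

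$$\frac{\det P_1}{\det P_0}=1+\|e\|_{P_0^{-1}}^2\ge1+\frac{\langle g,e\rangle^2}{\|g\|_{P_0}^2}\ge1+\frac\rho4\ge\frac98.$$

(b) Suppose $\rho<1/2$. Then some $\theta_j<1/2$. Every factor in the following product is at least $1$, so

$$\frac{\det P_2}{\det P_0}=\prod_j\frac{(1+\theta_j)^2}{4\theta_j}\ge\frac98.$$

In both cases, (3.3) gives $\Phi(c',P')\ge\Phi^*-1/30+2\log(9/8)\ge\Phi^*+1/5$. ∎

**Theorem 3.3.** *Let $F$ be $\lambda$-strongly convex, with $F(\hat\beta)-F^*\le\Delta$. Algorithm 2 stops after at most $13T$ oracle calls. If it returns a point $x$, then $F(x)-F^*\le3\Delta/4$.*

*Proof.* A point returned in step 4 clearly has the stated gap. If (2.3) holds, then

$$F^*\ge\sum_ip_iL_i(\beta^*)>\ell,$$

because $\|\beta^*-\hat\beta\|\le R$. Since $F(x)\le F(\hat\beta)$, a point returned in step 3(b) also has the stated gap.

There are at most $T$ conjugation steps and, by Lemma 3.1, at most $T$ descent steps. It remains to count the cutting steps.

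Suppose that (2.3) cannot be satisfied after the $n$-th cutting step. By the minimax theorem, there is a point $\bar\beta$ with $\|\bar\beta-\hat\beta\|\le R$ and $L_i(\bar\beta)\le\ell$ for all $i\le n$. Let $D_i$ and $M_i$ be the values of $D$ and $M$ at the $i$-th cutting step. Then

$$\langle g_i,\bar\beta-c_i\rangle=L_i(\bar\beta)-L_i(c_i)\le-D_i<0.$$

In particular $g_i\ne0$. The current metric satisfies $M\succeq M_i$, so $s\|g_i\|_{M^{-1}}\le D_i$. Thus $(\bar\beta,M^{-1})$ is feasible in (2.2). Using $M\succeq I$ and Lemma 3.1,

$$\Phi(\bar\beta,M^{-1})\le R^2/s^2+\log\det M\le T+T\log2<1.7\,T.$$

The optimal value of (2.2) is $0$ for the empty bundle, so by Lemma 3.2 it is now at least $n/5$. Hence $n<8.5\,T$, and there are at most $9T$ cutting steps in all. A cutting step uses one oracle call, and every other step uses at most two. ∎

### 3.3. The Number of Conjugation Steps

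We now show that all the dilation vectors lie in one ellipsoid determined by $H$ and $S$.

**Lemma 3.4.** *Let $F\in\mathcal F(\lambda,H,S)$. In every conjugation step,*

$$vv^\top\preceq B:=\frac{256\,S}{\lambda\Delta T}+\frac{64(\lambda I+H)}{\lambda T^2}.$$

*Proof.* Put $\hat H=\lambda I+H$ and $\omega(h)=\frac12\|h\|_{\hat H}^2+\|h\|_S$. Convexity and (1.3) give, for every $h$,

$$F(y)+\langle g,y'-h-y\rangle\le F(y'-h)\le F(y')-\langle g',h\rangle+\omega(h),$$

$$F(y')+\langle g',y+h-y'\rangle\le F(y+h)\le F(y)+\langle g,h\rangle+\omega(h).$$

Let $\kappa=\|g'-g\|_{M^{-1}}$. Adding the two inequalities and using (3.1),

$$\langle g'-g,h\rangle\le\omega(h)+\tfrac12\langle g'-g,y'-y\rangle\le\omega(h)+r\kappa/2.$$

Replace $h$ by $\pm th$, divide by $t\kappa$, and minimize over $t>0$. This gives

$$|\langle v,h\rangle|\le\frac{\|h\|_S}\kappa+\sqrt{\frac r\kappa}\,\|h\|_{\hat H},\qquad\text{so}\qquad\langle v,h\rangle^2\le\frac2{\kappa^2}\|h\|_S^2+\frac{2r}\kappa\|h\|_{\hat H}^2.$$

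Since $\kappa>\Delta/(8s)$ and $s^2=2\Delta/(\lambda T)$, we have $2/\kappa^2\le256/(\lambda\Delta T)$ and $2r/\kappa\le64/(\lambda T^2)$. ∎

The determinant of $M$ can keep doubling only along the long axes of this ellipsoid. The next proof makes this precise by comparing a determinant with a trace, a device familiar from quasi-Newton analysis [4].

**Theorem 3.5.** *Let $F\in\mathcal F(\lambda,H,S)$. The number $J$ of conjugation steps in a run of Algorithm 2 satisfies*

$$J\le6\,\Psi(A_{\Delta,T}),\qquad A_{\Delta,T}:=\frac{1024\,S}{\lambda\Delta T}+\frac{256\,H}{\lambda T^2}.$$

*Proof.* Let $v_1,\dots,v_J$ be the dilation vectors. Let $e_i$ be an orthonormal eigenbasis of $B$, with eigenvalues $b_i>0$. Lemma 3.4 gives $\langle v_j,B^{-1}v_j\rangle\le1$. The numbers $n_i=b_i^{-1}\sum_j\langle v_j,e_i\rangle^2$ therefore satisfy $\sum_in_i\le J$.

By Lemma 3.1 and Hadamard's inequality,

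$$2^J=\det M\le\prod_i(1+b_in_i)\le\prod_i\Big[\max\{1,2b_i\}\Big(1+\frac{n_i}2\Big)\Big]\le e^{\Psi(2B)+J/2}.$$

Since $T\ge16$, we have $2B\preceq\frac12(A_{\Delta,T}+I)$, and hence $\Psi(2B)\le\Psi(A_{\Delta,T})$. The claim follows from $\log2-\frac12>\frac16$. ∎

### 3.4. Convergence Rate

**Theorem 3.6.** *Let $F\in\mathcal F(\lambda,H,S)$ and $0<\varepsilon\le\Delta_0$, and put*

$$\Lambda=\log\Big(2+\frac{\eta_1}\lambda+\frac{64\sigma_1}{\lambda\varepsilon}\Big).$$

*Algorithm 1 returns a point with $F(\hat\beta)-F^*\le\varepsilon$. For every integer $k\ge0$, its number of oracle calls is at most*

$$C\left[\Big(1+k\Lambda+\sqrt{\frac{\eta_{k+1}}\lambda}\Big)\log\frac{2\Delta_0}\varepsilon+\frac{\sigma_{k+1}}{\lambda\varepsilon}\right].\tag{3.4}$$

*The number of calls is also at most*

$$C\left[\Big(1+\Big(\frac{\operatorname{tr}H}\lambda\Big)^{1/3}\Big)\log\frac{2\Delta_0}\varepsilon+\sqrt{\frac{\operatorname{tr}S}{\lambda\varepsilon}}\right].\tag{3.5}$$

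*Proof.* By Theorem 3.3, the inequality $F(\hat\beta)-F^*\le\Delta$ holds throughout. This proves the accuracy claim.

Let $T(\Delta)$ be the least integer $T\ge16$ with $6\Psi(A_{\Delta,T})<T$. The inequality persists for larger $T$. By Theorem 3.5, Algorithm 2 cannot fail when $T\ge T(\Delta)$. Summing the doubled budgets, a phase costs at most $52\,T(\Delta)$ calls.

We bound $T(\Delta)$ for $\Delta>\varepsilon$ in two ways. First, suppose that

$$T\ge16,\qquad T^2\ge\frac{512\,\eta_{k+1}}\lambda,\qquad T\ge\frac{2048\,\sigma_{k+1}}{\lambda\Delta}.$$

By Weyl's inequality, at most $2k$ eigenvalues of $A_{\Delta,T}$ exceed $1$. Also $\|A_{\Delta,T}\|\le e^\Lambda$. Hence $\Psi(A_{\Delta,T})\le2k\Lambda$, and

$$T(\Delta)\le17+12k\Lambda+23\sqrt{\frac{\eta_{k+1}}\lambda}+\frac{2048\,\sigma_{k+1}}{\lambda\Delta}.$$

Second, the inequality $\Psi(A)\le\operatorname{tr}A$ gives

$$T(\Delta)\le17+\Big(\frac{3072\operatorname{tr}H}\lambda\Big)^{1/3}+\Big(\frac{12288\operatorname{tr}S}{\lambda\Delta}\Big)^{1/2}.$$

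There are $O(\log(2\Delta_0/\varepsilon))$ phases. Over these phases, $\sum\Delta^{-1}\le4/\varepsilon$ and $\sum\Delta^{-1/2}\le8/\sqrt\varepsilon$. Summing the two bounds proves (3.4) and (3.5). ∎

**Remark 2.** (i) Let $F(\beta)=f(\beta)+q(A\beta)$, where $f$ is $\lambda$-strongly convex with an $L_f$-Lipschitz gradient, $q$ is convex and Lipschitz, and $A$ has rank $k$. Then $S$ can be taken to be a multiple of $A^\top A$. Without being told this decomposition, DCS needs

$$O\big((k\Lambda+\sqrt{L_f/\lambda})\log(2\Delta_0/\varepsilon)\big)$$

calls. The accelerated rate thus survives a non-smooth term of low rank.

(ii) Suppose that $F$ satisfies (1.3) with $\lambda=0$ and has a minimizer of norm at most $R_0$. Add $\frac\lambda2\|\beta\|^2$ with $\lambda=\varepsilon/R_0^2$, and solve to accuracy $\varepsilon/2$. The result is $\varepsilon$-optimal for $F$, and the bounds hold with this $\lambda$.

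### 3.5. Optimality of the Rate

The following lower bound holds even for methods that know $H$ and $S$. Its proof is in Appendix A.

**Theorem 3.7.** *Fix $\lambda,\varepsilon,H,S$, and let $n\ge1$ satisfy*

$$\eta_n\ge32\lambda n^2\qquad\text{or}\qquad\sigma_n\ge16\lambda\varepsilon n.$$

*Every deterministic method that finds $\varepsilon$-optimal points on $\mathcal F(\lambda,H,S)$ needs at least $n$ oracle calls in the worst case, even if $F(0)-F^*\le3\varepsilon$. Consequently, for all $H$ and $S$, it needs at least $N(\varepsilon)/23-1$ calls.*

**Remark 3.** Take $H$ or $S$ to be $1/n$ times a projection of rank $n$. Theorem 3.7 then shows that the exponents $1/3$ and $1/2$ in (3.5) are both optimal.

## 4. Consequences for Kernel SVM

Let $\Sigma=\frac1m\sum_i\xi_i\xi_i^\top$. Its nonzero eigenvalues are those of $Q/m$, and $\operatorname{tr}\Sigma\le1$.

**Corollary 4.1.** *Let $\lambda,\varepsilon\in(0,1]$. For every data set, DCS finds a certified $\varepsilon$-optimal solution of (1.1) with the following numbers of oracle calls.*

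*(a) For the hinge loss, $O((\lambda\varepsilon)^{-1/2})$ values and subgradients of $F$.*

*(b) For the squared hinge or logistic loss, $O(\lambda^{-1/3}\log(2/\varepsilon))$ values and gradients of $F$.*

*(c) For the hinge loss, $O((\lambda\varepsilon)^{-1/3})$ values and gradients of smoothed versions of $F$.*

*(d) For the hinge loss and the Gaussian kernel $e^{-\|z-z'\|^2/2}$, with $z_i\in\mathbb R^p$ and $\|z_i\|\le\rho$, $O_{p,\rho}(\log^{p+2}(2/(\lambda\varepsilon)))$ values and subgradients of $F$.*

*Proof.* (a) The slopes of the hinge lie in an interval of length one. The linearization error of the loss is therefore at most

$$\frac1m\sum_i|\langle h,\xi_i\rangle|\le\|h\|_\Sigma.$$

Thus $F\in\mathcal F(\lambda,0,\Sigma)$. Apply (3.5) with $\Delta_0=1$.

(b) The derivative $\psi'$ is $2$-Lipschitz, so $F\in\mathcal F(\lambda,2\Sigma,0)$. Apply (3.5).

(c) Following [16], let $F_\mu$ be (1.1) with the hinge replaced by its Moreau envelope with parameter $\mu$. Then

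$$F-\mu/2\le F_\mu\le F,\qquad F_\mu\in\mathcal F(\lambda,\Sigma/\mu,0).$$

A point with gap at most $2\mu$ for $F$ has gap at most $5\mu/2$ for $F_\mu$. By (3.5), DCS reduces the latter gap to $\mu/2$ in $O((\lambda\mu)^{-1/3})$ calls. The resulting gap for $F$ is at most $\mu$. Start from $\beta=0$ and take $\mu=\frac12,\frac14,\dots$ until $\mu\le\varepsilon$. The costs form a geometric series.

(d) Expand $e^{\langle z,z'\rangle}$ in its Taylor series and split it after degree $q$. This writes $Q=Q'+Q''$, where both matrices are positive semidefinite and $\operatorname{rank}Q'\le k:=(q+1)^p$. Moreover,

$$Q''_{ii}=\Pr\big(\mathrm{Poisson}(\|z_i\|^2)>q\big)\le e^{2\rho^2-q}.$$

With $q=\lceil2\rho^2+\log(1/(\lambda\varepsilon))\rceil$, the matrix $S=\Sigma$ has $\sigma_{k+1}\le\operatorname{tr}Q''/m\le\lambda\varepsilon$. Apply (3.4). ∎

Parts (b) and (c) have matching lower bounds on actual SVM instances. Define a *pass* as a query which submits a point $\beta$ and a scalar function $a$, and receives all the margins $\langle\beta,\xi_i\rangle$ together with $\sum_ia(\langle\beta,\xi_i\rangle)\xi_i$. Each oracle in Corollary 4.1 can be implemented by one pass.

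**Theorem 4.2.** *Consider deterministic methods that access the data through passes.*

*(a) For the hinge loss, with $\lambda\le1/16$ and $\varepsilon\le1/64$, at least $\lfloor\frac12(1024\lambda\varepsilon)^{-1/3}\rfloor$ passes are needed in the worst case.*

*(b) For the squared hinge loss, with $\varepsilon<1/4$, at least $\lfloor\frac12(8\lambda)^{-1/3}\rfloor$ passes are needed in the worst case.*

The proof is in Appendix A. Table 1 compares these results with the standard bounds for the same oracles.

**Table 1.** Oracle calls, up to constants, uniformly over kernels and data sets.

| Loss and oracle | Standard bound | DCS | Lower bound |
|---|---|---|---|
| Hinge, subgradients | $(\lambda\varepsilon)^{-1}$ | $(\lambda\varepsilon)^{-1/2}$ | $(\lambda\varepsilon)^{-1/3}$ |
| Hinge, smoothed gradients | $(\lambda\varepsilon)^{-1/2}$ | $(\lambda\varepsilon)^{-1/3}$ | $(\lambda\varepsilon)^{-1/3}$ |
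| Squared hinge, gradients | $\lambda^{-1/2}\log(1/\varepsilon)$ | $\lambda^{-1/3}\log(1/\varepsilon)$ | $\lambda^{-1/3}$ |

**Remark 4.** The bounds for the hinge loss transfer to the expected-risk problem studied in [24]. For independent, identically distributed data, the result of [20] states that, with probability $1-\delta$, the population optimality gap of every $\beta$ is at most twice its sample gap plus $C\log(2/\delta)/(\lambda m)$. Hence $m=O(\log(2/\delta)/(\lambda\varepsilon))$ samples suffice.

Our counts refer to full subgradients, that is, to passes or rounds of communication. They do not imply less total arithmetic than a single-sample method such as Pegasos at that sample size.

## 5. Conclusion

The bound (1.2) is usually proved with polynomials in the Hessian, an argument that has no counterpart for a general convex function. We have shown that the bound itself survives, up to logarithms, for smooth and non-smooth objectives alike. The quantity (1.4) describes the deterministic oracle complexity for every pair of spectra, and one algorithm attains it without knowing them.

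Two questions remain open. First, the exponent $1/2$ is optimal on the class $\operatorname{tr}S\le1$, but for the hinge loss itself with subgradients alone we have only placed the optimal exponent between $1/3$ and $1/2$. Second, DCS stores a bundle and solves (2.2) at every cutting step, and we have not studied its numerical performance. The memory lower bounds of [14] indicate that a short recurrence cannot achieve (3.4) in general. A cheaper center satisfying Lemma 3.2 would be a natural step toward a practical method.

## Appendix A. Proofs of the Lower Bounds

Both proofs use resisting oracles [15]. The first also uses the local smoothing idea of [6]. We count the output of a method as its last query point, and we repeat this point if more points are needed.

*Proof of Theorem 3.7.* Let $e_1,\dots,e_n$ be leading orthonormal eigenvectors of $H$ if $\eta_n\ge32\lambda n^2$, and of $S$ otherwise. Let $\Pi$ project onto their span. Put

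$$G=2\sqrt{\lambda\varepsilon n},\qquad\delta=\frac G{8\lambda n^2},\qquad\mu=\frac\delta4.$$

Suppose a method makes at most $n-1$ calls, and so generates points $x_1,\dots,x_n$. Given $x_t$, choose an unused $e_j$ maximizing $|\langle e_j,x_t\rangle|$, and take $u_t=\pm e_j$ with $\langle u_t,x_t\rangle\ge0$. Define

$$q_t(\beta)=\max_{i\le t}\{\langle u_i,\beta\rangle-i\delta\},\qquad\tilde q_t(\beta)=\min_y\Big\{q_t(y)+\frac{\|y-\beta\|^2}{2\mu}\Big\}.$$

Answer the query with the value and gradient of $F_t=\frac\lambda2\|\cdot\|^2+G\tilde q_t$. Let $F=F_n$.

*Consistency.* For $i>t$ we have $\langle u_i,x_t\rangle\le\langle u_t,x_t\rangle$. Hence $q_n=q_t$ within distance $\delta/2$ of $x_t$. Both functions are $1$-Lipschitz, so the minimizers defining their envelopes lie within $\mu$ of $\beta$. Therefore $F=F_t$ within distance $\delta/4$ of $x_t$, and all the answers are correct for $F$.

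*Membership in the class.* The function $\tilde q_n$ is convex and $1$-Lipschitz, has a $(1/\mu)$-Lipschitz gradient, and depends only on $\Pi\beta$. The linearization error of $G\tilde q_n$ is thus at most

$$\min\Big\{\frac G{2\mu}\|\Pi h\|^2,\ 2G\|\Pi h\|\Big\}.$$

Since $G/\mu=32\lambda n^2$ and $4G^2=16\lambda\varepsilon n$, we obtain $F\in\mathcal F(\lambda,H,S)$.

*The gap.* We have $q_n-\mu/2\le\tilde q_n\le q_n$, $Gn\delta=\varepsilon/2$ and $G\mu/2\le\varepsilon/16$. It follows that $F(x_t)\ge-9\varepsilon/16$ for every $t$. Evaluating $F$ at $-\frac G{\lambda n}\sum_iu_i$ gives $F^*\le-2\varepsilon$. So no $x_t$ is $\varepsilon$-optimal. Bounding the maximum in $q_n$ below by the average gives $F^*\ge-2\varepsilon-9\varepsilon/16$. As $F(0)\le0$, the initial gap is at most $3\varepsilon$.

For the last assertion, take the largest admissible $n$, or $n=0$ if there is none. Choosing $k=n$ in (1.4) gives

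$$N(\varepsilon)\le n+(\sqrt{32}+16)(n+1)\le23(n+1).\qquad∎$$

*Proof of Theorem 4.2.* (a) Let $n=\lfloor(1024\lambda\varepsilon)^{-1/3}\rfloor$. We may assume $n\ge2$. Put $\theta=32\varepsilon$ and $b=2(1-\theta)\in[1,2)$. For orthonormal vectors $u_0,\dots,u_n\in\mathbb R^{2n+1}$, with $u_{n+1}=0$, take the following $4n$ data vectors:

- the vectors $\xi_j=(u_0+u_j-u_{j+1})/2$ for $j=1,\dots,n$;
- $2n$ copies of $u_0/b$;
- $n$ copies of $-u_0/b$.

All of them have norm at most one.

Fix $u_0$. On receiving the $t$-th point $x_t$, choose $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to $x_1,\dots,x_t$. At $x_t$, the vectors $\xi_t,\dots,\xi_n$ then share the margin $\langle u_0,x_t\rangle/2$. Their sum is $((n-t+1)u_0+u_t)/2$. The answer to the $t$-th pass therefore depends only on $u_0,\dots,u_t$, and the construction is consistent.

If fewer than $\lfloor n/2\rfloor$ passes are made, the output is some $x_t$ with $t\le n/2$. With $\tau=\langle u_0,x_t\rangle$,

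$$F(x_t)\ge\frac{\lambda\tau^2}2+\frac12\Big(1-\frac\tau b\Big)_++\frac14\Big(1+\frac\tau b\Big)_++\frac18\Big(1-\frac\tau2\Big)_+.$$

The right side is convex in $\tau$. Its left and right derivatives at $b$ are $\lambda b-\frac1{16}\mp\frac1{4b}$, which are negative and positive respectively. Hence

$$F(x_t)\ge\frac{\lambda b^2}2+\frac12+\frac\theta8.$$

The point $\bar\beta=bu_0+2\theta\sum_{j=1}^n(n+1-j)u_j$ has margin one on $\xi_1,\dots,\xi_n$, so

$$F(\bar\beta)\le\frac{\lambda b^2}2+\frac12+2\lambda\theta^2n^3\le\frac{\lambda b^2}2+\frac12+\frac\theta{16}.$$

The gap of the output is at least $\theta/16=2\varepsilon$.

(b) Let $n=\lfloor(8\lambda)^{-1/3}\rfloor$, again assumed to be at least $2$. Use only the $n$ vectors $\xi_j=(u_j-u_{j+1})/2$, with the $u_j$ chosen as above. At an output $x_t$ with $t\le n/2$, at least half of the margins vanish, so $F(x_t)\ge1/2$. The point $2\sum_j(n+1-j)u_j$ has zero loss and objective value at most $2\lambda n^3\le1/4$. ∎
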